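# Block-Normalized Gradient Method with Momentum: An Example of Convergence to a Strict Saddle Point

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we show that block (layer) normalization can make a strict saddle point attract a momentum method. Suppose there are at least two blocks, each of dimension at least two, and the momentum parameter lies in $(\beta_0,1)$, where $\beta_0\approx0.7913$. We construct an indefinite quadratic on which the method has an exponentially stable cycle of period six. For every step size schedule that varies slowly enough and tends to zero, an open set of starting points then converges to the saddle. The initial momentum can be zero if normalization follows momentum, or if it precedes momentum with the standard parameter $0.9$. In the remaining cases we prescribe it. The example survives small perturbations of the objective and of the updates. We also show that no such cycle exists with a single block, with a one-dimensional block, or without momentum.

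## 1 Introduction

Layer-wise normalization of the update is a common way to cope with gradients whose size varies across a deep network. Yu et al. (2017) normalize each block of the gradient and pass the result to a standard optimizer. Their best results on residual networks use SGD with momentum $0.9$. They prove convergence for a related AdaGrad method on convex problems and leave the non-convex case open.

A non-convex theory usually has two parts. The first shows that the gradient becomes small, and such results are now available for several layer-wise normalized methods (You et al., 2020; Pethick et al., 2025). The second shows that a random start almost never converges to a *strict saddle*, that is, a critical point whose Hessian has a negative eigenvalue. One would expect this part to hold as well. Normalization is known to speed up the escape from saddles, and Yu et al. cite such a result (Levy, 2016) as motivation.

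In this paper, we show that the second part is false for block normalization with large momentum, already for a quadratic in four variables. Decreasing the step size does not repair it. A normalized method has the same dynamics on a quadratic at every scale, so it oscillates near a critical point however small the step is. The oscillation changes the block norms from one iteration to the next, and these changes can stabilize a direction of negative curvature. As the step size slowly decays, the oscillation shrinks onto the saddle.

The rest of the paper is arranged as follows. Section 2 reviews earlier work, Section 3 defines the methods, and Section 4 states the results and describes the example. Section 5 concludes, and the appendix contains the proofs.

## 2 Related Work

Lee et al. (2016) showed that gradient descent with a small constant step avoids strict saddles from almost every start. There are extensions to the heavy-ball method (O'Neill and Wright, 2019) and to varying step sizes (Muşat and Boumal, 2026). For normalization of the whole gradient, Levy (2016) proved fast escape with added noise. Murray, Swenson and Kar (2017) proved avoidance and fast escape in continuous time.

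Some failures of avoidance are also known. Gradient descent can map an open set onto a saddle at an exceptional step size (Muşat and Boumal, 2025, Remark 6). Sampling noise can make SGD converge to a local maximum (Ziyin et al., 2022). The example here uses exact gradients and works at every step size scale. To our knowledge, it is the first such example for block-normalized momentum.

Cycles have been studied for the heavy-ball method (Lessard et al., 2016), normalized gradient descent (Arora et al., 2022), and Adam and RMSProp (Bock and Weiß, 2022; Fong and Yang, 2026; Loh et al., 2026). The concern there is oscillation around a minimizer.

We borrow several classical ideas. Stabilization by oscillation goes back to Kapitza (1951), and motion against a static force is known in physics as negative mobility (Eichhorn et al., 2002). Lemma 4 is an elementary discrete form of time-scale separation (Fenichel, 1979). The argument for zero momentum adapts the period-two theorem of Goles and Olivos (1980).

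## 3 Algorithm Framework

Write $x=(x^1,\dots,x^B)\in\mathbb R^d$ with $x^i\in\mathbb R^{d_i}$, and let
$$\mathcal N(x)=\big(x^1/\|x^1\|,\dots,x^B/\|x^B\|\big),$$
where zero blocks are left at zero. Algorithm 1 covers both orders of normalization and momentum. It allows a perturbation $r_t$ of the normalized direction. The *exact method* has $G_t=\nabla f(x_t)$ and $r_t=0$.

> **Algorithm 1** Block-Normalized Momentum
>
> 1. Choose $x_0$, $m_0$, $\beta\in[0,1)$ and step sizes $\eta_t>0$.
> 2. For $t=0,1,\dots$, obtain a gradient estimate $G_t$ at $x_t$ and update by
>    - **Option I:** $m_{t+1}=\beta m_t+\mathcal N(G_t)+r_t$ and $x_{t+1}=x_t-\eta_tm_{t+1}$, or
>    - **Option II:** $m_{t+1}=\beta m_t+G_t$ and $x_{t+1}=x_t-\eta_t(\mathcal N(m_{t+1})+r_t)$.

Option I is the method SGDMNG of Yu et al., without weight decay. Option II is the order used by You et al. (2020) and Pethick et al. (2025).

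For a sequence $X$, define
$$(\mathcal LX)_t=X_{t+1}-(1+\beta)X_t+\beta X_{t-1}.$$
Let $f(x)=\frac12x^\top Hx$ with $H$ symmetric and nonsingular, and let $\eta_t=1$. Both exact methods then reduce to
$$(\mathcal LX)_t=-\mathcal N(HX_t).\tag{1}$$
For Option I, take $x_t=X_t$ and $m_t=X_{t-1}-X_t$. For Option II, take $x_t=X_t-\beta X_{t-1}$ and $m_t=HX_{t-1}$. Thus $m_0=0$ means $X_{-1}=X_0$ in Option I and $X_{-1}=0$ in Option II.

For any symmetric $H$, we call a periodic solution of (1) a *trap* if:

- $H$ has a negative eigenvalue;
- no block of $HX_t$ vanishes;
- the Jacobian of the period map on $(X_t,X_{t-1})$ has spectral radius less than one.

## 4 Main Results

Throughout, $\beta_0=(\sqrt{21}-3)/2$.

### 4.1 Block Structures That Admit a Trap

**Theorem 1.**

(a) *Let $\beta\in(\beta_0,1)$, $B\ge2$ and $d_i\ge2$ for all $i$. There is a nonsingular symmetric $H$, with exactly one negative eigenvalue, for which (1) has a trap of period six.*

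(b) *Let $\beta\in[0,1)$. There is no trap if $B=1$, if some $d_i=1$, or if $\beta=0$.*

For $\beta>\beta_0$, this determines exactly which block structures admit a trap. The smallest has two blocks of dimension two.

### 4.2 Convergence to the Saddle

**Theorem 2.** *In Theorem 1(a), $H$ can be chosen so that the statement below holds for each of these methods:*

- *Option II with $m_0=0$;*
- *Option I with $m_0=0$, provided $\beta=0.9$;*
- *Option I with a suitable fixed $m_0$.*

*There are a nonempty open set $U\subset\mathbb R^d$ and constants $C,\delta>0$, all independent of the step sizes, with the following property. Suppose that $x_0\in\eta_0U$ and*
$$|\eta_t/\eta_{t+1}-1|\le\delta\quad\text{for all }t.\tag{2}$$
*Suppose also that $\|G_t-Hx_t\|\le\delta\eta_t$ and $\|r_t\|\le\delta$ whenever $\|x_t\|\le C\eta_t$. Then $\|x_t\|\le C\eta_t$ for all $t$.*

The errors may be adversarial. Condition (2) holds for constant steps. It also holds for the non-summable schedules $\eta_t=\eta_0(1+t/t_0)^{-\alpha}$ with $0<\alpha\le1$ and $t_0\ge1/\delta$.

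**Corollary 3.** *In the setting of Theorem 2, let $f$ be $C^2$, and let $x^*$ be a critical point whose Hessian is sufficiently close to $H$. Then $x^*$ is a strict saddle, and there is $\bar\eta>0$ with the following property. For every schedule satisfying (2), $\sup_t\eta_t\le\bar\eta$ and $\eta_t\to0$, the exact method converges to $x^*$ from every point of $x^*+\eta_0U$.*

For instance, consider the rank-one approximation loss $f(x)=\frac14\|xx^\top+H\|_F^2$. Its gradient is $Hx+\|x\|^2x$, so its critical points are two global minimizers and the saddle at zero. Under any schedule in Corollary 3, a Gaussian start converges to the saddle with positive probability.

The same conclusion applies to the variant $\mathrm{NG}_{\rm adap}$ of Yu et al., which multiplies each normalized block by $\alpha\|x^i\|$. If the saddle is placed where every block has norm $1/\alpha$, this factor is a perturbation with $\|r_t\|\le\alpha\|x_t-x^*\|$.

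### 4.3 The Example

Take two blocks $(z_1,y_1)$ and $(z_2,y_2)$. For positive parameters $\lambda_i,n_i,\varepsilon$, set
$$w=\frac{\lambda_1y_1}{\sqrt{n_1}}+\frac{\lambda_2y_2}{\sqrt{n_2}},\qquad s=\varepsilon\frac{\lambda_2y_2}{\sqrt{n_2}},\qquad
f=\frac{\lambda_1z_1^2}{2n_1}+\frac{\lambda_2z_2^2}{2n_2}+\frac{w^2}2-\frac{s^2}{2\varepsilon}.$$
The Hessian has three positive eigenvalues and one negative eigenvalue. Write
$$w_1=w,\qquad w_2=w-s,\qquad\rho_i=\sqrt{z_i^2+n_iw_i^2},\qquad e_i=\lambda_i/\rho_i.$$
The $i$th gradient block is $\frac{\lambda_i}{n_i}(z_i,\sqrt{n_i}\,w_i)$, so (1) becomes
$$\mathcal Lz_i=-z_i/\rho_i,\qquad\mathcal Lw=-e_1w_1-e_2w_2,\tag{3}$$
$$\mathcal Ls=\varepsilon\,e_2(s-w).\tag{4}$$
Where $z_1,z_2\ne0$, these equations remain smooth at $n_i=0$ and at $\varepsilon=0$.

For small $n_i$, the coordinate $z_1$ can oscillate with period six and $z_2$ with period two. The effective step $e_1$ then has period three, while $e_2$ is nearly constant. If both were constant, (4) would push $s$ away from zero. We tune $\lambda_1$ so that $w$ resonates with $e_1$, which cancels the average push at $s=1$. We then show that the dependence of $\rho_i$ on $w_i$ makes this balance stable.

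## 5 Conclusion

A non-convex theory for block-normalized momentum cannot include the saddle avoidance guarantee that holds for gradient descent. The guarantee fails at momentum $0.9$, with exact gradients, zero initial momentum and slowly decaying steps, on an open set of Hessians.

The example does not show that this failure is frequent. Its Hessian is ill-conditioned, we do not estimate $\delta$, and the set of starting points we exhibit shrinks with $\eta_0$. Large noise and abrupt step size drops are outside Theorem 2. Whether traps exist for $0<\beta\le\beta_0$, or for the Adam variant of Yu et al., remains open.

## References

- S. Arora, Z. Li and A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. ICML, 2022.
- S. Bock and M. G. Weiß. Non-convergence and limit cycles in the Adam optimizer. arXiv:2210.02070, 2022.
- R. Eichhorn, P. Reimann and P. Hänggi. Brownian motion exhibiting absolute negative mobility. *Phys. Rev. Lett.*, 2002.
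- N. Fenichel. Geometric singular perturbation theory for ordinary differential equations. *J. Differential Equations*, 1979.
- Y. Fong and H. Yang. Adam at the edge of stability: adaptive feedback, provable oscillation, and gradient reversal. arXiv:2608.20638, 2026.
- E. Goles and J. Olivos. Periodic behaviour of generalized threshold functions. *Discrete Math.*, 1980.
- P. L. Kapitza. Dynamic stability of a pendulum when its point of suspension vibrates. *Zh. Eksp. Teor. Fiz.*, 1951.
- J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht. Gradient descent only converges to minimizers. COLT, 2016.
- L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.
- K. Y. Levy. The power of normalization: faster evasion of saddle points. arXiv:1611.04831, 2016.
- K. Loh, J. D. Mireles James, Z. Xu and M. Tao. The dynamics of RMSProp beyond the stability threshold. arXiv:2610.30078, 2026.
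- R. Murray, B. Swenson and S. Kar. Revisiting normalized gradient descent: fast evasion of saddle points. arXiv:1711.05224, 2017.
- A.-A. Muşat and N. Boumal. Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804, 2025.
- A.-A. Muşat and N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782, 2026.
- M. O'Neill and S. J. Wright. Behavior of accelerated gradient methods near critical points of nonconvex functions. *Math. Program.*, 2019.
- T. Pethick et al. Training deep learning models with norm-constrained LMOs. ICML, 2025.
- Y. You et al. Large batch optimization for deep learning: training BERT in 76 minutes. ICLR, 2020.
- A. W. Yu, L. Huang, Q. Lin, R. Salakhutdinov and J. Carbonell. Block-normalized gradient method: an empirical study for training deep neural network. arXiv:1707.04822, 2017.
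- L. Ziyin, B. Li, J. B. Simon and M. Ueda. SGD can converge to local maxima. ICLR, 2022.

## Appendix

### A.1 Two Time Scales

A *sink* is a fixed point at which the Jacobian has spectral radius less than one.

**Lemma 4.** *Let $F_\epsilon(a,c)=(A(a,c,\epsilon),\,c+\epsilon Q(a,c,\epsilon))$, with $A,Q$ smooth near $(a^*,c^*,0)$. Suppose $a^*$ is a sink of $A(\cdot,c^*,0)$. Let $a(c)$ be the nearby fixed point of $A(\cdot,c,0)$, and put $\bar Q(c)=Q(a(c),c,0)$. Suppose $\bar Q(c^*)=0$ and all eigenvalues of $\bar Q'(c^*)$ have negative real part.*

*Then for small $\epsilon>0$, $F_\epsilon$ has a sink that attracts a neighborhood of $(a^*,c^*)$ independent of $\epsilon$. The sink tends to $(a^*,c^*)$ as $\epsilon\to0$.*

*Proof.* Use $a-a(c)$ and $c-c^*$ as coordinates. The map keeps its form, and at the origin $\partial_cA=0$ and $\partial_cQ=\bar Q'$.

For some $g>0$, we can choose a norm for $a$ with $\|\partial_aA\|\le1-3g$ at the origin, and an inner product for $c$ with $\langle v,\bar Q'v\rangle\le-3g|v|^2$. Take $R>\|\partial_aQ(0)\|/g$, and use the norm $\max(R|a|,|c|)$. On a ball of small radius $r$, and for small $\epsilon>0$,
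$$\|\partial_aA\|+R\|\partial_cA\|\le1-g,\qquad\frac\epsilon R\|\partial_aQ\|+\|I+\epsilon\partial_cQ\|\le1-g\epsilon.$$
Also $F_\epsilon(0)=(O(\epsilon),O(\epsilon^2))$. The image $(a',c')$ of a point in the ball therefore satisfies
$$R|a'|\le(1-g)r+O(\epsilon)<r,\qquad|c'|\le(1-g\epsilon)r+O(\epsilon^2)<r.$$
So $F_\epsilon$ is a contraction of the ball. The last claim holds because $r$ can be arbitrarily small. ∎

### A.2 The Resonant Mode

Fix $\beta\in(\beta_0,1)$, and put $p=1+\beta$, $q=1-\beta$ and $D=2(1+\beta^3)$.

Call a sequence *even* if $v_{t+3}=v_t$ and *odd* if $v_{t+3}=-v_t$. We identify either kind with $(v_0,v_1,v_2)$. Products and quotients of vectors are entrywise. For a matrix $M$ and a vector $e$, we write $M+e$ for $M+\operatorname{diag}(e)$.

On even and odd sequences, $\mathcal L$ acts by $L_+$ and $L_-$ respectively, where
$$L_\pm=\begin{pmatrix}-p&1&\pm\beta\\\beta&-p&1\\\pm1&\beta&-p\end{pmatrix}.$$
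For an even $e$, let $\alpha=e-p\mathbf 1$. Then
$$\det(L_\pm+e)=\alpha_0\alpha_1\alpha_2-\beta(\alpha_0+\alpha_1+\alpha_2)\pm D/2.\tag{5}$$
The three-step matrix of the recursion $\mathcal Lw=-ew$ has determinant $\beta^3$ and trace $1+\beta^3-\det(L_++e)$. Hence this recursion is exponentially stable exactly when
$$0<\det(L_++e)<D.\tag{6}$$

Direct multiplication gives
$$K:=-L_-^{-1}=\begin{pmatrix}k_0&k_2&-k_1\\k_1&k_0&k_2\\-k_2&k_1&k_0\end{pmatrix},\qquad(k_0,k_1,k_2)=\frac{(1+\beta+\beta^2,\ \beta^2+\beta-1,\ 1+\beta-\beta^2)}D.$$
Here $k_2>k_1>0$. Put
$$Z=K\mathbf 1=(3+\beta-\beta^2,\ 1+3\beta+\beta^2,\ -1+\beta+3\beta^2)/D.$$
Since $D(\beta Z_1-Z_0)=p(\beta^2+3\beta-3)$, the assumption on $\beta$ gives
$$\beta Z_1>Z_0>Z_2>0.\tag{7}$$
Let $\bar z_1$ be the odd extension of $Z$, and let $\bar z_2(t)=(-1)^t/(2p)$. Both are odd solutions of $\mathcal Lz=-\operatorname{sign}z$.

**Lemma 5.** *There are $\lambda^*>0$ and vectors $\theta,\tilde\theta$ with sign pattern $(+,-,+)$ such that $e=\lambda^*/Z$, $\phi=Z\theta$ and $\psi=Z\tilde\theta$ satisfy the following.*

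(a) *$L_++e$ is singular, and $\operatorname{adj}(L_++e)=\gamma\phi\psi^\top$ with $\gamma>0$. The means $\bar\phi$ and $\bar\psi$ are negative.*

(b) *$\nu:=\langle\theta\tilde\theta,\ Z\theta^2-K\theta^2\rangle>0$.*

(c) *$L_-+e$ is invertible, and $\langle e\theta,(L_-+e)^{-1}e\theta\rangle<0$.*

*Proof.* (a) The matrices $-L_+\operatorname{diag}Z$ and $-L_+^\top\operatorname{diag}Z$ map into the plane $v_0+v_1+v_2=0$. On this plane, in the coordinates $(v_0,v_2)$, they equal
$$\begin{pmatrix}pZ_0+Z_1&Z_1-\beta Z_2\\\beta Z_1-Z_0&pZ_2+\beta Z_1\end{pmatrix},\qquad
\begin{pmatrix}pZ_0+\beta Z_1&\beta Z_1-Z_2\\Z_1-\beta Z_0&pZ_2+Z_1\end{pmatrix}.\tag{8}$$
All entries are positive by (7). The eigenvalues of each matrix, together with zero, are the roots of the cubic $\chi(\lambda)=\det(L_++\lambda/Z)$.

By the Perron–Frobenius theorem, the largest root $\lambda^*$ is positive and simple. Its eigenvectors can be written as
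$$\theta=(a,-1,b),\qquad\tilde\theta=(\tilde a,-1,\tilde b),$$
with $a,b,\tilde a,\tilde b>0$ and $a+b=\tilde a+\tilde b=1$.

Thus $\phi$ and $\psi$ span the right and left kernels of $L_++e$, and the adjugate is $\gamma\phi\psi^\top$ for some $\gamma$. From $0<\chi'(\lambda^*)=\gamma\sum_t\phi_t\psi_t/Z_t$ we get $\gamma>0$. Finally, $3\bar\phi=aZ_0+bZ_2-Z_1<0$, and likewise $\bar\psi<0$.

(b) In the first matrix of (8), the first row sum exceeds the second by
$$(2+\beta)Z_0-(1+2\beta)Z_2+2qZ_1>0.$$
If $b\ge a$, then $\lambda^*$ would be at least the first row sum and at most the second. Hence $b<1/2$.

For any $h$, we have $(Zh-Kh)_t=\sum_jK_{tj}(h_t-h_j)$. Taking $h=(a^2,1,b^2)$ gives
$$\nu=\tilde a\big[k_1(1+a-3a^2)+k_2(a-a^2+a^3)\big]+\tilde b\big[k_2(1+b-3b^2)+k_1(b-b^2+b^3)\big].$$
Since $k_2>k_1$, the first bracket is at least $k_1(1-a)(1+3a-a^2)>0$. The second is positive because $0<b<1/2$.

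(c) By (5), $\det(L_-+e)=-D$. The adjugate of $L_-+e$ is
$$\begin{pmatrix}\alpha_1\alpha_2-\beta&-(\alpha_2+\beta^2)&1+\beta\alpha_1\\-(1+\beta\alpha_2)&\alpha_0\alpha_2-\beta&-(\alpha_0+\beta^2)\\\alpha_1+\beta^2&-(1+\beta\alpha_0)&\alpha_0\alpha_1-\beta\end{pmatrix}.$$
Its diagonal agrees with that of $\operatorname{adj}(L_++e)$, which is positive by (a). The first row of (8) gives $\lambda^*>pZ_0$, so $\alpha_0>0$. The positive diagonal then forces $\alpha_1,\alpha_2>0$.

Entry $(j,k)$ of the adjugate therefore has sign $(-1)^{j+k}$. Since $e\theta$ has signs $(+,-,+)$, every term of the quadratic form of the adjugate at $e\theta$ is positive. Dividing by $-D$ proves (c). ∎

### A.3 Proof of Theorem 1(a)

We start with the system (3)–(4). Put $\kappa=2p\lambda_2$ and $(n_1,n_2)=(n,\omega n)$. We choose $\kappa,\omega,n,\varepsilon$ in that order, each small enough given the earlier ones. The parameter $\lambda_1$ is tuned along the way.

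**Step 1: A cycle with zero drift.** Let $n=0$, $s=1$ and $z_i=\bar z_i$. Then $e_1=\lambda_1/Z$ and $e_2=\kappa\mathbf 1$. An even sequence $w$ solves (3) exactly when
$$Mw=\kappa\mathbf 1,\qquad M:=L_++e_1+e_2.$$
Since $\chi'(\lambda^*)\ne0$, the implicit function theorem gives a value $\lambda_1$ with
$$\det\big(M-\tfrac\kappa3\mathbf 1\mathbf 1^\top\big)=0,$$
and $\lambda_1\to\lambda^*$ as $\kappa\to0$. Let $w$ and $\tilde w$ be the right and left null vectors of this matrix, normalized to have mean one. By Lemma 5(a), they tend to $\phi/\bar\phi$ and $\psi/\bar\psi$. They satisfy $Mw=M^\top\tilde w=\kappa\mathbf 1$.

Define the *drift*
$$V=\langle e_2,s\mathbf 1-w\rangle.$$
It vanishes here because $w$ has mean one. By the matrix determinant lemma, for small $\kappa$,
$$\det M=\tfrac\kappa3\mathbf 1^\top(\operatorname{adj}M)\mathbf 1=\kappa\big(3\gamma\bar\phi\bar\psi+o(1)\big)\in(0,D).\tag{9}$$
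So the recursion for $w$ is stable by (6).

**Step 2: The drift decreases with $s$.** Regard (3) as nine equations for odd $z_1,z_2$ and even $w$, with $s$ constant. At the solution of Step 1, the Jacobian is block triangular with invertible diagonal blocks $L_-,L_-,M$. The solution and its drift therefore extend smoothly in $(\lambda_1,n_1,n_2,s)$. We call this solution the *symmetric cycle*.

Keep $s=1$, and let a dot denote a derivative with respect to a parameter at the point of Step 1. Differentiating $Mw=e_2$ and pairing with $\tilde w$ gives
$$\dot V=\langle\dot e_1,w\tilde w\rangle+\langle\dot e_2,(\mathbf 1-w)(\mathbf 1-\tilde w)\rangle.$$
In particular, $\partial_{\lambda_1}V=\langle1/Z,w\tilde w\rangle>0$ for small $\kappa$.

Next differentiate in $n_1$, and put $h=w^2/Z^2$. The derivative of $z_1/\rho_1$ is $-h/2$, so
$$\dot z_1=-\tfrac12Kh,\qquad\dot\rho_1=\tfrac12(Zh-Kh),\qquad\dot e_2=0.$$
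By Lemma 5(b), as $\kappa\to0$,
$$\partial_{n_1}V=-\frac{\lambda_1}2\Big\langle\frac{w\tilde w}{Z^2},Zh-Kh\Big\rangle\longrightarrow-\frac{\lambda^*\nu}{2\bar\phi^3\bar\psi}<0.$$

Fix $\kappa$ small enough for these two signs, for (9), and for (11) below. None of these conditions involves $\omega$, $n$ or $\varepsilon$. Then fix $\omega>0$ so that $\partial_nV=\partial_{n_1}V+\omega\partial_{n_2}V<0$.

Write the drift as $V(\lambda_1,n,s)$. From now on, let $\lambda_1=\lambda_1(n)$ be the smooth solution of $V(\lambda_1,n,1)=0$. Replacing $(w,s,n)$ by $(w/s,1,ns^2)$ preserves (3), so $V(\lambda_1,n,s)=sV(\lambda_1,ns^2,1)$. For small $n>0$, we conclude that
$$V=0\quad\text{and}\quad\partial_sV=2n\,\partial_nV<0\qquad\text{at }s=1.\tag{10}$$

**Step 3: Stability at $\varepsilon=0$.** For any sequence $v$, the quantity $(v_t-\beta v_{t-1})/q$ changes by $(\mathcal Lv)_t/q$ in one step. Let $\sigma$ be this quantity for $s$, and let $c_i$ be this quantity for $z_i-\bar z_i$.

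When $\varepsilon=0$, $\sigma$ is conserved. On the hyperplane $\sigma=1$, we apply Lemma 4 to the six-step map, with small parameter $n$ and slow variables $c=(c_1,c_2)$. The fast variables are $z_1(t),z_2(t),s(t),w(t),w(t-1)$.

Near the cycle, each $z_i$ has three positive and three negative values per period. Hence the six-step map conserves $c$ at $n=0$. Its Jacobian in the fast variables is block triangular. The variables $z_1,z_2,s$ each contribute the multiplier $\beta^6$, and the block for $w$ is stable by (9).

For given $c$, the fast fixed point has $z_i=\bar z_i+c_i$ and $s=1$, with $w$ the six-periodic solution of (3). Expanding $z_i/\rho_i$ to first order in $n$ gives
$$\bar Q_i(c)=\frac{\omega_i}{2q}\sum_{t=0}^5\operatorname{sign}(\bar z_i(t))\,\frac{w_i(t)^2}{z_i(t)^2},\qquad(\omega_1,\omega_2)=(1,\omega).$$
At $c=0$ the summand is odd, so $\bar Q(0)=0$.

Let $\vartheta_i=w_i/\bar z_i$ at $c=0$, which is an odd sequence, and let $N=L_-+e_1+e_2$. Differentiating (3) shows that the first-order change of $w$ with $c$ is the odd sequence $N^{-1}\sum_jc_je_j\vartheta_j$. Consequently
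$$\frac{\partial\bar Q_i}{\partial c_j}(0)=-\frac{2\omega_i}{q\lambda_i}\Pi_{ij},\qquad
\Pi_{ij}=\delta_{ij}\langle e_i\vartheta_i,\vartheta_i\rangle-\langle e_i\vartheta_i,N^{-1}e_j\vartheta_j\rangle.$$

As $\kappa\to0$, we have $\vartheta_1\to\theta/\bar\phi$, so $\Pi_{11}$ has a positive limit by Lemma 5(c). Moreover,
$$\Pi_{22}=\kappa\|\vartheta_2\|^2+O(\kappa^2),\qquad\Pi_{12}\Pi_{21}=O(\kappa^2).$$
The vector $\vartheta_2$ has a nonzero limit because $\phi$ is not constant. Thus, for small $\kappa$,
$$\Pi_{11}>0,\qquad\Pi_{22}>0,\qquad\det\Pi>0.\tag{11}$$
So $\bar Q'(0)$ has negative trace and positive determinant, and Lemma 4 applies. For small $n>0$, the symmetric cycle is a fixed point in the attracted neighborhood. It must therefore be the sink.

**Step 4: Stability at $\varepsilon>0$.** With $n>0$ fixed, apply Lemma 4 to the full six-step map, now with small parameter $\varepsilon$ and slow variable $\sigma$. The fast variables are stable by Step 3. Their fixed point at $\sigma$ is the symmetric cycle with $s=\sigma$.

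By (4), $\bar Q(\sigma)=2V(\lambda_1,n,\sigma)/q$. So (10) supplies the remaining hypotheses, and the resulting sink is a trap.

This trap still has odd $z_i$ and even, nonconstant $w$. Indeed, shifting time by three and negating both $z_i$ gives another nearby fixed point, which must be the same sink.

**Step 5: Reaching the trap.** For Theorem 2, we need specific states that converge to the trap without meeting a zero gradient block. In the coordinates $(z_1,z_2,w,s)$, they are
$$X_{-1}=0,\qquad X_0=(\tfrac32,\tfrac12,0,q),\tag{12}$$
and, when $\beta=0.9$,
$$X_{-1}=X_0=(15,5,0,1).\tag{13}$$
Both have $\sigma=1$. Both also have $c=0$, since $\bar z_i(0)-\beta\bar z_i(-1)$ equals $\frac32$ for $i=1$ and $\frac12$ for $i=2$.

First let $n=\varepsilon=0$, so that $\mathcal Lz_i=-\operatorname{sign}z_i$. Suppose that at some time $c_i=0$, the signs of $z_i$ and $\bar z_i$ agree, and
$$\beta|z_i-\bar z_i|<\min_t|\bar z_i(t)|.$$
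By induction, the signs agree forever, and the difference is multiplied by $\beta$ at every step.

For (12), these conditions hold at $t=0$, because $|z_i(0)-\bar z_i(0)|=\beta\min|\bar z_i|$.

For (13), the values $z_1(0),\dots,z_1(24)$, rounded to three decimals, are
$$\begin{gathered}15,\ 14,\ 12.1,\ 9.39,\ 5.951,\ 1.856,\\-2.830,\ -6.047,\ -7.942,\ -8.648,\ -8.283,\ -6.955,\ -4.759,\ -1.783,\\1.895,\ 4.205,\ 5.285,\ 5.256,\ 4.231,\ 2.308,\\-0.423,\ -1.881,\ -2.193,\ -1.473,\ 0.174.\end{gathered}$$
The first 24 signs sum to zero, so $c_1=0$ at $t=24$. Here $Z\approx(0.894,1.304,0.674)$, and $0.9\cdot0.721<0.673$ gives the required inequality.

The values $z_2(0),\dots,z_2(8)$ are
$$5,\ 4,\ 2.1,\ -0.61,\ -2.049,\ -2.3441,\ -1.60969,\ 0.051279,\ 0.5461511.$$
The first eight signs sum to zero, $\bar z_2(8)=5/19$, and $0.9\cdot0.284<5/19$.

In both cases, $z_i-\bar z_i\to0$ and $s\to1$. The difference between $w$ and its periodic solution obeys a linear recursion whose forcing tends to zero and whose coefficients tend to stable periodic ones. So this difference also tends to zero.

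Each trajectory thus enters the fixed neighborhood of Step 3 after finitely many periods. By continuity it does so for small $n>0$, and then converges to the symmetric cycle. With $n$ fixed, the same argument using the neighborhood of Step 4 gives convergence for small $\varepsilon>0$. No $z_i(t)$ with $t\ge0$ vanishes along these trajectories.

**Step 6: More blocks and larger blocks.** For each additional block $(z,y)$, write $y=\sqrt{n'}\,Y/\lambda'$ and add to $f$ the term
$$\frac\mu2\Big(z^2+\frac{n'}{\lambda'}(Y-w)^2\Big).$$
For every $\mu>0$, the new block obeys
$$\mathcal Lz=-z/\rho,\qquad\mathcal LY=-\lambda'(Y-w)/\rho,\qquad\rho=\sqrt{z^2+n'(Y-w)^2}.$$
The old equations change smoothly by $O(\mu)$. First set $\mu=0$ in them, and let $\kappa'=2p\lambda'$ be small.

At $n'=0$, take $z=\bar z_2$. The recursion for $Y$ is stable by (6), since
$$\det(L_++\kappa'I)=3(p^2-\beta)\kappa'+O(\kappa'^2).$$
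Its periodic solution is even and tends to the mean of $w$ as $\kappa'\to0$. Hence $\vartheta=(Y-w)/\bar z_2$ has a nonzero limit. The calculation of Step 3, for the offset of $z$, gives $\bar Q(0)=0$ and
$$\bar Q'(0)=-\frac2{q\lambda'}\big(\kappa'\|\vartheta\|^2+O(\kappa'^2)\big)<0.$$

Lemma 4 gives a sink for small $n'>0$. Start $z$ like $z_2$, and start $Y$ at zero. As in Step 5, the extended states (12) and (13) converge to this sink. The sink and this convergence persist for small $\mu>0$.

To enlarge block $i$, add a coordinate $v$, started at zero, and the term $\mu'v^2/2$. Let $g_t^i$ be the gradient block on the cycle. The linearization gains the decoupled equation $(\mathcal Lv)_t=-\mu'v_t/\|g_t^i\|$. It is stable for small $\mu'>0$ by Lemma 4, with $\bar Q(c)=-\frac cq\sum_{t=0}^5\|g_t^i\|^{-1}$.

The final $f$ is a combination of the squares of $d$ independent linear forms. Exactly one coefficient is negative, and the others are positive. ∎

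### A.4 Proof of Theorem 1(b)

Consider a periodic solution with no zero gradient block. Put $g_t=HX_t$ and $u_t=\mathcal N(g_t)$, and let $\dot X$ solve the linearized recursion.

The derivative of $v\mapsto v/\|v\|$ has range orthogonal to $v$. So if all $g_t^i$ in some block are parallel to one unit vector $u$, then $\langle u,\dot X_t^i-\beta\dot X_{t-1}^i\rangle$ is conserved. The Jacobian of the period map then has eigenvalue one. This settles the case $d_i=1$.

If $\beta=0$, then $f(X_{t+1})-f(X_t)=-\frac12\langle g_t+g_{t+1},u_t\rangle$. Summing over a period gives
$$\sum_t\sum_i\|g_t^i\|\big(1+\langle u_t^i,u_{t-1}^i\rangle\big)=0.$$
Every term is nonnegative, so $u_t=-u_{t-1}$, and the previous paragraph applies.

If $B=1$, let $Hv=-\gamma v$ with $\gamma>0$ and $\|v\|=1$. Then $a_t=\langle v,X_t\rangle$ satisfies
$$a_{t+1}-a_t=\beta(a_t-a_{t-1})+\gamma a_t/\|g_t\|.$$
A periodic solution can have neither a positive maximum nor a negative minimum, so $a\equiv0$. Therefore $\langle v,\dot X_t\rangle$ satisfies the same recursion. Its solution with both initial values equal to one is increasing, so the cycle is not a trap. ∎

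### A.5 Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* Use the scaled state $S_t=(x_t/\eta_t,m_t)$ for Option I and $S_t=(x_t/\eta_t,m_t/\eta_t)$ for Option II. Since $\mathcal N$ is invariant under positive scaling, there is a map $T$, independent of the schedule, with
$$S_{t+1}=T(S_t;\pi_t),\qquad\pi_t=\Big(\frac{\eta_t}{\eta_{t+1}}-1,\ \frac{G_t-Hx_t}{\eta_t},\ r_t\Big).$$
The map $T$ is continuous wherever the blocks being normalized are nonzero. By Section 3, $T(\cdot\,;0)$ is linearly conjugate to (1).

Choose a small closed ball $W$ around the sink, in a norm for which six unperturbed steps map $W$ into its interior. Use the initial state (12) for the first and third methods, and (13) for the second. By Steps 5 and 6, this state reaches the interior of $W$ after finitely many periods. Let $C$ exceed by one a bound on $\|S\|$ along this initial segment and along all six-step segments from $W$.

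By compactness and continuity, there are $\delta>0$ and a neighborhood $U$ of $X_0$ with the following property. If each component of $\pi_t$ has norm at most $\delta$, then every start in $U$ still reaches $W$, six steps still map $W$ into itself, and all these segments satisfy $\|S_t\|\le C$.

Since $\|S_t\|\le C$ implies $\|x_t\|\le C\eta_t$, the hypotheses bound $\pi_t$ at each step. The claim follows by induction. ∎

*Proof of Corollary 3.* Translate $x^*$ to zero. Take the Hessian within $\delta/(2C)$ of $H$, and close enough to keep a negative eigenvalue. Choose $\bar\eta$ so that
$$\|\nabla f(x)-Hx\|\le\frac\delta C\|x\|\qquad\text{for }\|x\|\le C\bar\eta.$$
Theorem 2 then gives $\|x_t\|\le C\eta_t\to0$. ∎

**Remark.** On the quadratic of Theorem 2, the failure disappears if the blocks are merged into one. Let $v$ be an eigenvector for the negative eigenvalue. Run either exact method with $B=1$, $m_0=0$ and $\langle v,x_0\rangle>0$. By induction, $\langle v,m_t\rangle\le0$ and $\langle v,x_t\rangle$ increases, for all positive step sizes. The case $\langle v,x_0\rangle<0$ is symmetric. Thus only starts in the hyperplane $v^\perp$ can converge to the saddle.
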